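# Q-Star Without Commitment: Which Hypermodel Agents Explore Deeply?

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAgent and HyperDQN represent uncertainty about $Q^\star$ by a value function that is affine in a random index and trained by temporal differences. Two design choices remain. The target may reuse the index of the prediction or draw an independent one, and the agent may commit to one index per episode or resample at every step. We analyze all four designs under linear function approximation and find that exactly one explores at the $\sqrt K$ rate. It is the default of neither algorithm.

With a dependent target and per-step resampling, the regret in every linear MDP is $\tilde O(dH^{5/2}\sqrt{K\log(2|\mathcal A|)})$, and the amortized per-step computation is polylogarithmic in $K$. With an independent target and a centered prior, the best attainable exponent of $K$ is $3/4$. With a dependent target and episodic commitment, no bound $\mathrm{poly}(d,H,\log K)\sqrt K$ holds. Thus commitment, usually regarded as the source of deep exploration, is provably harmful for affine hypermodels.

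## 1. Introduction

The usual account of deep exploration by randomized value functions has two parts (Osband et al., 2019). The agent draws a value function that is optimal for some plausible environment. It then follows that function for a whole episode, because redrawing at every step can take exponentially long to reach a distant goal (Russo et al., 2018).

Scalable agents cannot solve a new planning problem for each draw. HyperAgent (Li et al., 2024) and HyperDQN (Z. Li et al., 2022) instead train one model whose output is affine in a random index $\xi$. A maximum over actions is not affine, so training projects every Bellman backup onto the affine functions. After this projection, the model at a given index need not be the optimal value function of the environment perturbed by that index, and the usual account no longer applies.

Existing theory avoids this issue. Bandit analyses have no backup. The tabular theorem of Li et al. (2024) freezes a separate index for each state and replans in every episode, whereas their implementation redraws the target index for each replayed transition. They leave function approximation open, and they report, without an explanation, that reusing the index in the target works better. This leads to our question:

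> *Does temporal-difference training of an affine hypermodel produce deep exploration, and for which design?*

### 1.1 Key Contributions

- *Provable deep exploration.* With a dependent, clipped target and a fresh index at each step, the agent has $\sqrt K$ frequentist regret in every linear MDP (Theorem 4.3). It uses no explicit bonus, never redraws a stored perturbation, and tolerates approximate training.
- *A different mechanism.* The affine projection preserves optimism at short indices (Lemma 4.1), and it evaluates the policy that resamples its index. These facts give a performance certificate for any MDP and any features, including learned ones (Proposition 4.2).
- *Failure of the other designs.* The independent target has regret exponent $3/4$ at best (Theorem 5.1 and Proposition 5.2). Episodic commitment destroys the guarantee of the dependent target (Theorem 5.3). Both failures occur with two actions and one-hot features.

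| Target index | Acting index | Appears in | Worst-case regret |
|---|---|---|---|
| independent | per episode | HyperAgent, default | $\tilde\Omega(K^{3/4})$ |
| independent | per step | HyperAgent, ablation | $\tilde\Theta(K^{3/4})$ at the best tuning |
| dependent | per episode | HyperDQN; HyperAgent, ablation | $\ge K^{1/2+1/120}$ with $d,H=K^{o(1)}$ |
| dependent | per step | this paper | $\tilde O(\sqrt K)$ |

*Table 1. Dependence on the number of episodes $K$, for a centered prior. Section 5 states the range of hyperparameters covered by the lower bounds.*

### 1.2 Related Works

For linear bandits, Li et al. (2025) analyze the affine hypermodel with index dimension $O(d\log T)$, building on sequential random projection (Li, 2024). Lemma A.1 is a version of their covariance bound. Janz et al. (2026) and Hwang and Oh (2026) analyze ensembles of comparable size, and the former show that $d/2$ members can be too few.

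In linear MDPs, randomized value iteration has leading regret $\tilde O(d^2H^{5/2}\sqrt K)$ (Zanette et al., 2020). Optimistic sampling and Langevin dynamics give $\tilde O(d^{3/2}H^2\sqrt K)$ (Ishfaq et al., 2021; 2024a). These agents process the whole history in every episode. Linear dependence on $d$ is known for sampling with an added optimistic term (Ishfaq et al., 2024b), and bonuses attain the minimax rate $\tilde O(d\sqrt{H^3K})$ (He et al., 2023). We do not improve that rate. Our subject is whether a trained, misspecified representation of uncertainty explores efficiently.

**Propagating moments.** Bayesian Q-learning (Dearden et al., 1998), the uncertainty Bellman equation (O'Donoghue et al., 2018) and successor uncertainties (Janz et al., 2019) propagate Gaussian summaries of uncertainty, and were introduced without regret bounds. The slopes of our hypermodel obey a successor-feature recursion like that of Janz et al. Markov stochastic policies are known to explore deeply when built from explicitly optimistic values (O'Donoghue, 2021; Tarbouriech et al., 2023).

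We also borrow two ideas. Gaussian smoothing of a maximum is central to perturbed online learning (Abernethy et al., 2014), and related Gaussian averages appear in the bonuses of Golowich and Moitra (2024). Choosing a perturbation that offsets the estimation error is standard for linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

## 2. Reinforcement Learning & Hypermodel

An episode has at most $H$ stages, a finite action set $\mathcal A$, and rewards in $[-1,1]$ with means $r_h(s,a)$. It may end early in a terminal state, where all value functions are zero. We write $P_h$ for the transition kernel restricted to nonterminal states. The initial states $S_{k,1}$ are arbitrary and may depend on the past. If $\pi_k$ is the policy of episode $k$, then

$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\big[V_1^\star(S_{k,1})-V_1^{\pi_k}(S_{k,1})\big].$$

A *linear MDP* (Jin et al., 2020) has known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$, such that $r_h=\phi^\top\theta_h$ and $P_hV=\phi^\top\!\int V\,d\nu_h$ for bounded $V$. Here $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\nu_h\|\le\sqrt d\,\|V\|_\infty$.

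Throughout, $c$ and $C$ are positive absolute constants and $\Phi$ is the standard normal distribution function.

### 2.1 Hypermodel

The index is $\xi\sim N(0,I_M)$. The last-layer linear hypermodel (Dwaracherla et al., 2020; Li et al., 2024) is

$$f_h(s,a,\xi)=\phi(s,a)^\top(b_h+\mathbf A_h\xi)=\mu_h(s,a)+m_h(s,a)^\top\xi. \tag{1}$$

We call $\mu_h$ its *mean* and $m_h$ its *slope*. The target value is

$$W_h(s,\xi)=\operatorname{clip}_{[-2H,B]}\max_a f_h(s,a,\xi),\qquad W_{H+1}=0.$$

For functions of $\xi$, let $\|\cdot\|_2$ be the Gaussian $L^2$ norm and let $\Pi$ be the orthogonal projection onto affine functions. Thus

$$\Pi W_h(s,\xi)=w_h(s)+\bar m_h(s)^\top\xi,\qquad w_h=\mathbb E_\xi W_h,\quad \bar m_h=\mathbb E_\xi[\xi W_h].$$

## 3. Algorithm design

Each observed transition is stored with its feature $\phi_i$, reward $R_i$, next state $S_i'$, and a perturbation $z_i$ drawn once, uniformly from the unit sphere of $\mathbb R^M$. Each stage has a prior matrix $Z_h\in\mathbb R^{d\times M}$ with independent rows from the same distribution. The perturbed temporal-difference loss at stage $h$ is

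$$
\begin{aligned}
L_h(b,\mathbf A)={}&\sum_i\mathbb E_{\xi,\xi^-}\big[R_i+\sigma z_i^\top\xi+W_{h+1}(S_i',\xi^-)-\phi_i^\top(b+\mathbf A\xi)\big]^2\\
&+\lambda\|b-\mu_0\mathbf 1\|^2+\lambda\|\mathbf A-\sigma\lambda^{-1/2}Z_h\|_F^2 ,
\end{aligned}\tag{2}
$$

where the sum is over the transitions of that stage. Apart from clipping, this is the HyperAgent loss with the additive prior absorbed into the parameters. The target is *dependent* if $\xi^-=\xi$, and *independent* if $\xi^-$ is an independent copy.

**Algorithm 1.** In each episode:

1. If a refit is due, minimize $L_H,L_{H-1},\dots,L_1$ in this order.
2. Draw $\xi_1,\dots,\xi_H\sim N(0,I_M)$. They are independent under *resampling* and equal under *commitment*.
3. At stage $h$, play $\arg\max_a f_h(S_h,a,\xi_h)$, and store the transition with a new perturbation.

Let $\Lambda_h=\lambda I+\sum_i\phi_i\phi_i^\top$. A refit is due in the first episode and whenever some $\det\Lambda_h$ has doubled since the last fit. More frequent refits are allowed.

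## 4. Theoretical insights and analysis

**Closed form.** Put

$$\psi_h=\Lambda_h^{-1/2}\phi,\qquad G_h=\Lambda_h^{-1/2}\Big(\sqrt\lambda Z_h+\sum_i\phi_iz_i^\top\Big).$$

The minimizer of (2) is

$$f_h(\cdot,\xi)=\sigma\psi_h^\top G_h\xi+\phi^\top\Lambda_h^{-1}\Big[\lambda\mu_0\mathbf 1+\sum_i\phi_i\big(R_i+\overline W_{h+1}(S_i',\xi)\big)\Big], \tag{3}$$

where $\overline W=\Pi W$ for the dependent target and $\overline W=w$ for the independent one. Only the dependent target passes slopes to earlier stages.

In this section and Appendix B, set

$$\iota=\log(3dHK),\quad \kappa=6\sqrt\iota,\quad B=60H\kappa,\quad \eta=\frac1{2HK},\quad \alpha=\min\{d,\log(2|\mathcal A|)\}.$$

**Lemma 4.1 (Projection preserves optimism).** *Let $F$ be a maximum of finitely many affine functions and let $W=\operatorname{clip}_{[-2H,B]}F$. If $\|\xi^\star\|\le1/(2\kappa)$, then*

$$\Pi W(\xi^\star)\ge\min\{F(\xi^\star),H\}-\eta .$$

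**Understanding Lemma 4.1.** We have $\Pi W(\xi^\star)=\mathbb E[W(\xi)(1+\xi^\top\xi^\star)]$. For short $\xi^\star$, the weight $1+\xi^\top\xi^\star$ is almost a probability density with mean $\xi^\star$, so Jensen's inequality almost applies.

In effect, the projection trades variance for mean. For a standard normal coordinate $g$,

$$\Pi\max\{g,0\}=\frac1{\sqrt{2\pi}}+\frac g2 .$$

The added mean attracts the agent at earlier stages, whatever index it draws there. Moreover, without clipping, Gaussian integration by parts gives $\bar m_h(s)=\sum_a\pi_h(a|s)m_h(s,a)$, where $\pi$ is the resampling policy. The uncertainty that creates the attraction is therefore the uncertainty that this policy visits.

**Proposition 4.2 (Performance certificate).** *Consider any MDP and any hypermodels (1) with bounded features. Suppose there are $\xi^\star$ with $\|\xi^\star\|\le1/(2\kappa)$ and vectors $u_h(s,a)$ such that, for all $h,s,a,\xi$,*

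$$f_h(s,a,\xi)-r_h(s,a)-\big[P_h\Pi W_{h+1}(\cdot,\xi)\big](s,a)=u_h(s,a)^\top(\xi-\xi^\star). \tag{4}$$

*Then the resampling policy $\pi$ satisfies, from every initial state,*

$$V_1^\star-V_1^\pi\le H\eta+C\sqrt{\alpha H\,\mathbb E_\pi\mathcal U},\qquad \mathcal U=\max_{\mathcal P}\sum_{I\in\mathcal P}\Big\|\sum_{h\in I}u_h(S_h,A_h)\Big\|^2,$$

*where $\mathcal P$ ranges over partitions of the stages into intervals.*

Condition (4) says that the projected Bellman residual vanishes at one short index. The agent need not know this index or draw anything near it. In a linear MDP it exists because the stored perturbations span every direction of estimation error.

**Regret bound.** Let $\beta=C_0B\sqrt{d\iota}$ for a sufficiently large absolute constant $C_0$.

**Theorem 4.3.** *Run Algorithm 1 with the dependent target and resampling, with $\lambda=1$, $\mu_0=0$, $\sigma=4\kappa\beta\sqrt H$ and $M\ge CdH\iota$. Each loss need only be minimized to within $\beta^2/4$. In every linear MDP,*

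$$\operatorname{Regret}(K)\le C\,dH^{5/2}\iota^2\sqrt{\alpha K}.$$

*The bound is attained by an implementation with amortized cost $O(|\mathcal A|M^2dH\iota^2)$ per step.*

**Remark 4.4.** Li et al. (2024) raise the possibility that approximating the expectation in (2) takes a number of index samples exponential in $M$. Here $O(M\iota)$ samples per transition and refit suffice. Proofs for this section are in Appendix B.

## 5. Limits of the other designs

For the lower bounds, the agent minimizes (2) exactly after every episode. A tuning is *admissible* if

$$\sigma\ge1,\qquad 1/K\le\lambda\le\sigma^2,\qquad \mu_0\ge0,$$

and the target is either unclipped or clipped with $B\ge2H$. In particular, neither the perturbation scale nor the prior standard deviation $\sigma/\sqrt\lambda$ is below the reward scale. The tuning may depend on $d$, $H$ and $K$. That of Theorem 4.3 is admissible.

### 5.1 Independent targets

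**Theorem 5.1.** *Let $K$ be sufficiently large, $\ell=\lceil\log_2K\rceil$, $H=\ell+1$ and $d=\ell^{16}$. Use the independent target, either acting rule, any admissible tuning and any $M\ge C\ell$.*

*(a) If $\sigma+\lambda\mu_0\le K^{1/3}$, there is a linear MDP with two actions, one-hot features and i.i.d. initial states on which*

$$\operatorname{Regret}(K)\ge\frac{cK}{(\sigma+\lambda\mu_0)\,\ell^{15}}.$$

*(b) If $\mu_0=0$, then whatever the value of $\sigma$, there is such an MDP with $\operatorname{Regret}(K)\ge cK^{3/4}/\ell^{15}$.*

Take the tuning of the tabular theorem of Li et al. (2024): $\sigma=\sqrt6H$, $\mu_0=H$ and constant $\lambda$. Part (a) gives average regret $\Omega(H^{-16})$ over $2^{H-1}$ episodes. That theorem, which concerns a frozen index mapping, therefore does not extend to the implemented loss.

The construction hides an uncertain reward behind a ladder of decisions. Temporarily attractive exits make the upper rungs well sampled. Once the exits lose their appeal, nothing at the top records the uncertainty at the bottom.

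The exponent in (b) is exact.

**Proposition 5.2.** *Use the independent target, resampling and exact minimization, with the parameters of Theorem 4.3 except that $\sigma=120H\beta K^{1/4}$. Then $\operatorname{Regret}(K)=\tilde O(dH^3\sqrt\alpha\,K^{3/4})$ in every linear MDP.*

### 5.2 Episodic commitment

**Theorem 5.3.** *For every $\omega>0$, there are arbitrarily large $K$ and integers $d=H\le K^\omega$ with the following property. Use the dependent target with commitment, any admissible tuning with $\mu_0=0$, and any $M\ge H\log K$. There are a linear MDP with two actions and one-hot features, and a fixed sequence of initial states, on which*

$$\operatorname{Regret}(K)\ge K^{1/2+1/120}.$$

The construction offers the same uncertain option many times. The projected backup treats the offers as separate chances and predicts that one is taken about half the time. A committed agent that declines once almost always declines again. Nesting such offers produces uncertainty that keeps attracting the agent but is almost never resolved. Both lower bounds are proved in Appendix C.

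## 6. Conclusion and future directions

An affine hypermodel trained by temporal differences can explore deeply. Its target should reuse the index, and its policy should resample the index. Both choices are small changes to existing implementations.

Our regret bound assumes fixed features and clipped targets, and its index dimension is $\tilde O(dH)$. Proposition 4.2 states what a learned representation would need to satisfy, but we do not prove that training finds one. The lower bounds are asymptotic, with large constants, and do not predict behavior on a particular benchmark. Whether Theorem 5.3 holds with i.i.d. initial states remains open.

## A. Probability tools

The first lemma follows Li (2024) and Li et al. (2025). We prove the form needed here.

**Lemma A.1 (Sequential random projection).** *Let $x_1,\dots,x_T\in\mathbb R^D$ be predictable, with $\sum_t\|x_t\|^2\le R\lambda$ and $R\ge1$. Given the past, let $z_t$ be uniform on the unit sphere of $\mathbb R^M$. Put $\Sigma_t=\sum_{i\le t}x_ix_i^\top$ and $\mathbf S_t=\sum_{i\le t}x_iz_i^\top$. Let $\epsilon,\delta\in(0,1)$ and*

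$$M\ge C\epsilon^{-2}\big(D\log(2TR/\epsilon)+\log(1/\delta)\big).$$

*With probability at least $1-\delta$, every $t$ with $\Sigma_t\succeq\lambda I$ satisfies*

$$(1-\epsilon)\Sigma_t\preceq\mathbf S_t\mathbf S_t^\top\preceq(1+\epsilon)\Sigma_t.$$

*Proof.* Fix a unit vector $v$, and put $y_t=\mathbf S_t^\top v$ and $q_t=v^\top\Sigma_tv$. The martingale $Y_t=\|y_t\|^2-q_t$ has increments $2(v^\top x_t)\,y_{t-1}^\top z_t$.

Fix $q>0$ and stop before the first $t$ with $q_t>q$ or $\|y_{t-1}\|^2>2q$. Since $\mathbb Ee^{y^\top z}\le e^{\|y\|^2/(2M)}$, the stopped martingale has total sub-Gaussian variance at most $8q^2/M$. It stays within $\epsilon q/4$ of zero except with probability $2e^{-\epsilon^2M/256}$. On this event the second stopping condition is never the first to occur.

A union bound over dyadic $q$ gives $|Y_t|\le\epsilon q_t/2$ whenever $q_t\ge\lambda$. Take a further union bound over an $\epsilon/(8TR)$-net of unit vectors. The matrices $\Sigma_t$ and $\mathbf S_t\mathbf S_t^\top-\Sigma_t$ have norm at most $TR\lambda$, so moving to a net point changes either quadratic form by at most $\epsilon\lambda/4$. This proves the claim. ∎

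**Lemma A.2 (Regression error).** *In the setting of Theorem 4.3 or Proposition 5.2, with probability at least $1-1/K$, every fit satisfies*

$$f_h-r_h-P_h\overline W_{h+1}=\psi_h^\top\big(e_h+(\sigma G_h+E_h)\xi\big),\qquad \|e_h\|^2+\|E_h\|_F^2\le\beta^2 .$$

*In the setting of Proposition 5.2, $E_h=0$.*

*Proof.* For $v\in\mathbb R^d$, let $V_v(s)=\operatorname{clip}\max_a\phi(s,a)^\top v$. Let $\zeta_i(v)$ be $R_i+V_v(S_i')$ minus its conditional mean, and define

$$\Delta_h(v)=\Lambda_h^{-1/2}\Big[\sum_i\phi_i\zeta_i(v)-\theta_h-\int V_v\,d\nu_h\Big].$$

Linearity of the MDP gives

$$\phi^\top\Lambda_h^{-1}\sum_i\phi_i\big(R_i+V_v(S_i')\big)=r_h+P_hV_v+\psi_h^\top\Delta_h(v). \tag{5}$$

For fixed $v$, the $\zeta_i(v)$ are conditionally $2B$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, at all times,

$$\Big\|\sum_i\phi_i\zeta_i(v)\Big\|_{\Lambda_h^{-1}}^2\le8B^2\log\big(\sqrt{\det\Lambda_h}/\delta\big).$$

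Apply this on a $1/K$-net of the ball of radius $2^j$, for each $j\ge1$, with total failure probability $2^{-j}/(HK)$ for that net. Since $\|V_v-V_{v'}\|_\infty\le\|v-v'\|$, with probability at least $1-1/K$,

$$\|\Delta_h(v)\|^2\le CB^2d\big(\iota+\log(2+\|v\|)\big)$$

for all $v$, all stages and all times.

Substitute $v(\xi)=b_{h+1}+\mathbf A_{h+1}\xi$, with $v=0$ at the last stage. The targets are bounded and the perturbations are unit vectors, so (3) and the optimization tolerance give $\mathbb E_\xi\|v(\xi)\|\le\beta(3dHK)^C$. By Jensen's inequality, $\mathbb E_\xi\|\Delta_h(v(\xi))\|^2\le\beta^2/4$ once $C_0$ is large enough.

Now apply $\Pi$ or $\mathbb E_\xi$ to (5) and compare with (3). Neither operation increases the $L^2$ norm. Finally, the excess loss of an approximate minimizer equals the squared $L^2$ norm of $\Lambda_h^{1/2}$ times its error in $b+\mathbf A\xi$. This adds at most $\beta/2$ to the norm of $e_h+E_h\xi$. ∎

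## B. Proofs of the upper bounds

### B.1 Optimism: Lemma 4.1

Let $p=1+\xi^\top\xi^\star$. Then $\Pi W(\xi^\star)=\mathbb E[Wp]$, $\mathbb Ep=1$ and $\mathbb E[\xi p]=\xi^\star$. A standard normal $g$ satisfies $\|(g-t)_+\|_2\le e^{-t^2/4}$ for $t\ge0$. The negative part of $p$ therefore has norm at most $e^{-\kappa^2}$, and

$$W\ge Y\quad\Longrightarrow\quad\mathbb E[Wp]\ge\mathbb E[Yp]-e^{-\kappa^2}\|W-Y\|_2 . \tag{6}$$

Put $v=\min\{F(\xi^\star),H\}$. If $v\le-2H$, take $Y=-2H$.

Otherwise, let $m$ be the slope of an affine piece attaining $F(\xi^\star)$. Then $F\ge q$, where $q(\xi)=v+m^\top(\xi-\xi^\star)$ and $\mathbb E[qp]=v$. Write $m^\top\xi=\|m\|g$.

- If $\|m\|\le40H$, take $Y=q-(q-B)_+$. Since $(q-B)_+\le40H(g-\kappa)_+$ and $\|p\|_2\le2$, we get $\mathbb E[Yp]\ge v-80He^{-\kappa^2/4}$.
- If $\|m\|>40H$, then $F\ge-2H+\|m\|(g-1/6)$, so we may take $Y=-2H+30H\,\mathbf 1\{g\ge1\}$. Since $\mathbb E[\mathbf 1\{g\ge1\}p]\ge\Phi(-1)-\Phi'(1)/6\ge1/10$, we get $\mathbb E[Yp]\ge H\ge v$.

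In each case $\|W-Y\|_2\le2B$. By (6), $\Pi W(\xi^\star)\ge v-3Be^{-\kappa^2/4}\ge v-\eta$. ∎

### B.2 The certificate: Proposition 4.2

**Step 1: Optimism.** Let $Q_h^\circ=f_h(\cdot,\xi^\star)$ and $V_h^\circ=\Pi W_h(\cdot,\xi^\star)$. By (4), $Q_h^\circ=r_h+P_hV_{h+1}^\circ$. Lemma 4.1 and backward induction give

$$V_h^\circ\ge V_h^\star-(H-h+1)\eta,\qquad \max_aQ_h^\circ\ge-2H.$$

Telescoping along $\pi$ yields

$$V_1^\star-V_1^\pi\le H\eta+\mathbb E_\pi\sum_h\Gamma_h(S_h),\qquad\Gamma_h(s)=V_h^\circ(s)-\sum_a\pi_h(a|s)Q_h^\circ(s,a). \tag{7}$$

**Step 2: One state.** Fix $h$ and $s$, and let $F=\max_af_h(s,a,\cdot)$. Almost everywhere, $\nabla F$ is the slope of the greedy action and $\nabla W=\chi\nabla F$, where $\chi=\mathbf 1\{-2H\le F\le B\}$. Gaussian integration by parts gives $\bar m=\mathbb E\nabla W$. Define

$$D=\mathbb E\|\nabla F\|^2-\|\bar m\|^2=\mathbb E\big[(1-\chi)\|\nabla F\|^2\big]+\mathbb E\|\nabla W-\bar m\|^2 .$$

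In particular, $\mathbb E\|\nabla F-\bar m\|^2\le2D$.

The action that is greedy at $\xi$ has $Q^\circ$-value $F(\xi)-\nabla F(\xi)^\top(\xi-\xi^\star)$. Hence

$$\Gamma=\mathbb E[W-F]+\mathbb E\big[(\nabla F-\bar m)^\top(\xi-\xi^\star)\big].$$

The vector $\nabla F-\bar m$ takes at most $|\mathcal A|$ values, all in a subspace of dimension at most $d$. Their unit directions $v_a$ satisfy $\mathbb E\max_a(v_a^\top\xi)^2\le C\alpha$. By Cauchy–Schwarz, the second term is at most $C\sqrt{\alpha D}$.

For the first term, $W-F\le Y:=(-2H-F)_+$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2\le D$. Since $F$ is convex and $F(\xi^\star)\ge-2H$, the function $Y$ vanishes on a half-space with $\xi^\star$ on its boundary. That half-space has probability at least $1/4$, so $(\mathbb EY)^2\le4\operatorname{Var}Y$. Altogether,

$$\Gamma_h(s)\le C\sqrt{\alpha D_h(s)}. \tag{8}$$

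**Step 3: Summing over stages.** The slopes in (4) satisfy $m_h=u_h+P_h\bar m_{h+1}$. Run $\pi$, write $\chi_h$ for the value of $\chi$ at $(S_h,\xi_h)$, and define

$$X_h=u_h(S_h,A_h)+\chi_{h+1}X_{h+1},$$

with all quantities zero after the episode ends.

The indices are independent across stages. Backward induction therefore shows that $X_h$ has conditional mean $m_h(S_h,A_h)$ given the history through $\xi_h$. Likewise, $\chi_hX_h$ has conditional mean $\bar m_h(S_h)$ given the history through $S_h$.

Now $\mathbb E_\pi D_h=\mathbb E_\pi\|m_h\|^2-\mathbb E_\pi\|\bar m_h\|^2$ and $\|P_h\bar m_{h+1}\|^2\le P_h\|\bar m_{h+1}\|^2$. Expanding $\|m_h\|^2$ and telescoping gives

$$
\begin{aligned}
\sum_h\mathbb E_\pi D_h&\le\mathbb E_\pi\sum_h\big(\|u_h\|^2+2\chi_{h+1}u_h^\top X_{h+1}\big)\\
&=\mathbb E_\pi\Big[\|X_1\|^2+\sum_{h\ge2}(1-\chi_h)\|X_h\|^2\Big]\le\mathbb E_\pi\mathcal U .
\end{aligned}
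$$

The last inequality uses the partition that starts a new interval whenever $\chi_h=0$. Combining this with (7), (8) and Cauchy–Schwarz proves the proposition. ∎

### B.3 Regret and computation: Theorem 4.3

**Step 1: A short index cancels the error.** Stack the $G_h$ into $G\in\mathbb R^{dH\times M}$. Apply Lemma A.1 in dimension $dH$, first to the basis vectors, which carry the prior rows, and then to each observed feature placed in the block of its stage. With probability at least $1-1/K$, every fit has $\frac12I\preceq GG^\top\preceq\frac32I$.

Stack the errors of Lemma A.2 into $e$ and $E$. Both have norm at most $\beta\sqrt H=\sigma/(4\kappa)$. Thus $U=\sigma G+E$ has full row rank, with singular values in $[\sigma/2,2\sigma]$. The least-norm solution of $U\xi^\star=-e$ satisfies $\|\xi^\star\|\le1/(2\kappa)$.

Condition (4) now holds with $u_h=U_h^\top\psi_h$, where $U_h$ is the $h$-th block of $U$. The bound on $\|U\|$ gives $\mathcal U\le4\sigma^2\sum_h\|\psi_h\|^2$.

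**Step 2: Summing over episodes.** Let $\Lambda_{k,h}$ be the design matrix at the start of episode $k$. The refit rule implies $\Lambda_{k,h}\preceq2\Lambda_h$ for the fit in use. The elliptical potential bound then gives

$$\sum_{k,h}\|\psi_h(S_{k,h},A_{k,h})\|^2\le4\sum_h\log\det\Lambda_{K+1,h}\le4dH\iota .$$

Apply Proposition 4.2 in each episode whose fit satisfies the bounds of Step 1, a condition determined before that episode. The other episodes cost $O(H)$ in expectation. By Cauchy–Schwarz,

$$\operatorname{Regret}(K)\le CH+C\sigma\sqrt{\alpha H}\sqrt{KdH\iota}\le CdH^{5/2}\iota^2\sqrt{\alpha K}.$$

**Step 3: Computation.** In (3), estimate $(w,\bar m)$ at each stored next state by averaging $(W,\xi W)$ over $M+1$ fresh indices. The errors are independent and centered, each with expected squared norm at most $B^2$. The expected excess loss is therefore at most $B^2\sum_i\|\phi_i\|^2_{\Lambda_h^{-1}}\le dB^2$.

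By Markov's inequality, the result is within $2B\sqrt d$ of the minimizer with probability at least $3/4$, in the norm defined by the excess loss. Repeat $O(\iota)$ times and select a result within $4B\sqrt d$ of a majority of the results. Except with probability $1/(HK^2)$, its error is at most $6B\sqrt d\le\beta/2$. These failures add $O(H)$ to the regret.

A refit costs $O(|\mathcal A|M^2\iota)$ per stored transition, and there are $O(dH\iota)$ refits. ∎

### B.4 The independent target: Proposition 5.2

On the events of Lemmas A.1 and A.2,

$$\sigma\|\psi_h\|/\sqrt2\le\|m_h\|\le2\sigma\|\psi_h\|,\qquad |\mu_h-r_h-P_hw_{h+1}|\le\beta\|\psi_h\|.$$

We claim that every action satisfies

$$w_h(s)\ge\min\{\mu_h(s,a)+\beta\|\psi_h(s,a)\|,\,H\}-60H\beta/\sigma-\eta .$$

If $\|m_h\|\le40H$, then $\beta\|\psi_h\|\le60H\beta/\sigma$, and Lemma 4.1 with $\xi^\star=0$ applies. If $\|m_h\|>40H$ and the minimum exceeds $-2H$, then $F\ge-2H+\|m_h\|(g-1/6)$, and the second case of Appendix B.1 gives $w_h\ge H$. In the remaining case, $w_h\ge-2H$ suffices.

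By induction, $w_h\ge V_h^\star-H(K^{-1/4}/2+\eta)$. An optimal action also has $\mu_h+\beta\|\psi_h\|\ge-2H$, so $F\ge-2H$ with probability at least $1/4$. Step 2 of Appendix B.2 now gives

$$w_h-\sum_a\pi_h(a|s)\mu_h\le C\sqrt{\alpha\,\mathbb E\|\nabla F\|^2}\le C\sigma\sqrt{\alpha\,\mathbb E_{a\sim\pi_h}\|\psi_h\|^2}.$$

Telescoping and summing as in Appendix B.3 bounds the regret by $CHK^{3/4}+C\sigma H\sqrt{\alpha dK\iota}$. ∎

## C. Proofs of the lower bounds

### C.1 Edge MDPs

An *edge* has a reward distribution and a next-state distribution, and is used at a single stage. A state is a pair of edges, its two actions. It is *forced* if the two edges coincide. The feature of an action is the indicator of its edge, so this is a linear MDP. Starting an episode at a state of a later stage means reaching it by a private path of forced zero-reward edges. Unused coordinates pad the dimension.

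For an edge $e$ played $N_e$ times, let $G_e$ be its row of $G_h$, and put

$$s_e=\frac{\sigma}{\sqrt{N_e+\lambda}},\qquad\rho_e=\frac{N_e}{N_e+\lambda}.$$

Formula (3) becomes

$$f(e,\xi)=s_eG_e\xi+\frac{\lambda\mu_0}{N_e+\lambda}+\rho_e\cdot\operatorname{avg}_i\big[R_i+\overline W(S_i',\xi)\big]. \tag{9}$$

We call the middle term the *prior term*. By Lemma A.1 in dimension two, with probability at least $1-1/K$, all distinct edges satisfy at all times

$$\|G_e\|\le2,\qquad\tfrac12(s_e+s_{e'})\le\|s_eG_e-s_{e'}G_{e'}\|\le2\max\{s_e,s_{e'}\}. \tag{10}$$

**Large perturbations.** Suppose $\mu_0=0$ and $\sigma>K^{1/4}$. Use one state with two terminating edges, of rewards $0$ and $K^{-1/4}$. The fitted means differ by at most $K^{-1/4}$, and both edges have $s_e\ge K^{-1/4}/\sqrt2$. By (10), the worse edge is played with probability at least $\Phi(-\sqrt2)$, so every design has regret at least $cK^{3/4}$.

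This reduces Theorem 5.1(b) to part (a), and lets us assume $\sigma\le K^{1/4}$ in Theorem 5.3.

### C.2 Independent targets: Theorem 5.1(a)

All inequalities below are for sufficiently large $K$. Set

$$S=\sigma+\lambda\mu_0,\quad n=S^2\ell^{18},\quad \delta=\frac\sigma{\sqrt n},\quad\Delta_j=2^{1-j}\ell^5\delta,\quad\varepsilon=\frac1{\ell^3\sqrt n},\quad q=\ell^{14}.$$

Let $J$ be the least integer with $\Delta_J\le\varepsilon/2$. Then $2\le J\le\ell$ and $\Delta_J>\varepsilon/4$. Put

$$\gamma_k=\frac\sigma5\sqrt{q/k},$$

and define $\tau_j$ by $\gamma_{\tau_j}=16\Delta_j$. Thus $\tau_1=n\ell^4/6400\le K/2$.

**The instance.** For each $j\le J$, there are three edges at stage $J+1-j$.

- The *continuation* $c_j$, for $j\ge2$, has reward zero and leads to the state $x_{j-1}=(c_{j-1},e_{j-1})$. The edge $c_1$ pays $\pm1/\ell$ with mean $\varepsilon$ and terminates.
- The *exit* $e_j$ pays $-\Delta_j$ and leads to one of its own $q$ leaves, chosen uniformly. Each leaf has two distinct zero-reward terminating edges.
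- The *safe edge* $o_j$ terminates. It pays $\Delta_j$ for $j\ge2$, and $\delta$ for $j=1$.

The initial state is uniform over the *gates* $y_j=(c_j,o_j)$ and the forced states $(e_j,e_j)$ and $(o_j,o_j)$. There are at most $\ell^{16}$ edges, and $V^\star(y_J)\ge\varepsilon$. Since the target is independent, the slope of an edge is $s_eG_e$.

We repeatedly use the martingale Chernoff bounds. An event of conditional probability at least $p$ in each of $t$ episodes occurs at least $pt/2$ times, except with probability $e^{-pt/8}$. The same holds with "at most $p$" and "at most $2pt$". If a lower bound on the probability holds only under a condition on the past, the other episodes are counted as successes. Below, $pt\ge\ell^2$ always, so all these bounds and (10) hold together with probability $1-O(1/K)$.

**Step 1: Values of the exits.** Consider the fit after $k\ge\tau_1/2$ episodes, and write $\gamma=\gamma_k$. Forced starts give every exit and safe edge at least $k/(6\ell)$ plays.

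Each leaf has at most $2k/q$ visits. Its less-played edge has the weakly larger mean, so after a forced start it is chosen with probability at least $1/2$. Each such choice raises the smaller count or breaks a tie. Hence both edges of the leaf have at least $k/(30\ell q)$ plays.

All these counts exceed $S^2\ell^4$. Each of these edges therefore has $\rho_e\ge1/2$, $s_e\le\ell^{-2}$, and a prior term in $[0,s_e]$. Leaf edges have $2.8\gamma\le s_e\le28\sqrt\ell\,\gamma$.

For jointly Gaussian $X,Y$, let $v$ be the standard deviation of $X-Y$. Then

$$\frac{\mathbb EX+\mathbb EY}2+\frac v{\sqrt{2\pi}}\le\mathbb E\max\{X,Y\}\le\max\{\mathbb EX,\mathbb EY\}+\frac v{\sqrt{2\pi}}. \tag{11}$$

To handle clipping, suppose a state has an edge with $|\mu(e)|\le3$ and $s_e\le\ell^{-2}$. Gaussian tails give

$$\mu(e)-K^{-2}\le w\le\mathbb E\max_af+K^{-2}.$$

If both edges have this property, clipping changes $w$ by at most $K^{-2}$.

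By (10) and (11), every leaf has value in $[\gamma,\ell\gamma]$, where $\ell\gamma\le1$. Thus the exits also have the property above, and

$$\rho_{e_j}(\gamma-\Delta_j)\le\mu(e_j)\le\rho_{e_j}(\ell\gamma-\Delta_j)+s_{e_j}. \tag{12}$$

**Step 2: The continuations become well sampled.** Let $j\ge2$ and $\tau_1/2\le k\le\tau_j$. By (12), $w(x_{j-1})\ge2\Delta_j$. Hence

$$\mu(c_j)\ge2\rho_{c_j}\Delta_j\ge\Delta_j-s_{c_j},$$

because $\rho_{c_j}<1/2$ implies $s_{c_j}\ge1/\sqrt2$. Also $\mu(o_j)\le\Delta_j+s_{o_j}$. By (10), the gate $y_j$ plays $c_j$ with probability at least $\Phi(-2)$.

For $j=1$, draw the rewards of $c_1$ in advance, and let $Z_N$ be $\ell$ times the sum of the first $N$. By Hoeffding's inequality, $Z_N\ge-\ell\sqrt N$ for all $N\le K$, except with probability $1/K$. Then $\mu(c_1)\ge-s_{c_1}$. While $N_{c_1}+\lambda<n$ we have $s_{c_1}\ge\delta$, so $y_1$ plays $c_1$ with probability at least $\Phi(-4)$.

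It follows that, for $k\ge\tau_1$,

$$N_{c_1}+\lambda\ge n,\qquad N_{c_j}\ge\min\{k,\tau_j\}/\ell^2\ge n\quad(j\ge2).$$

Every continuation then has a prior term at most $S/n=\varepsilon/\ell^6$, and

$$s_{c_j},\,s_{e_j},\,s_{o_j}\le a_j:=(\gamma+\Delta_j)/\ell^5. \tag{13}$$

**Step 3: An unlucky sample.** Let $\mathcal E$ be the event that $Z_N\le0$ whenever $n/2\le N\le n\ell^4$. The walk $Z$ has steps $\pm1$ and drift $\theta=(n\ell^4)^{-1/2}$.

With probability at least $c$, we have $Z_{\lceil n/2\rceil}\le-\sqrt n$. Put $b=\lceil3/\theta\rceil$ and $r=(1+\theta)/(1-\theta)$. By the gambler's ruin formula, the walk then reaches $-b$ or below before zero with probability at least

$$\frac{r^{\sqrt n}-1}{r^b-1}\ge\frac c{\ell^2}.$$

By Kolmogorov's inequality, it then stays nonpositive for $\theta^{-2}$ further steps with probability at least $3/4$. So $\mathbb P(\mathcal E)\ge c/\ell^2$.

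**Step 4: The bottom edge is cut off.** Call an index *typical* if $|G_e\xi|\le\ell$ for all edges. All acting indices are typical except with probability $O(1/K)$.

Suppose $\mathcal E$ holds, $k\ge\tau_1$ and $N_{c_1}\le n\ell^4$. Since $N_{c_1}\ge n-\lambda\ge n/2$, we have $\mu(c_1)\le S/n$. We claim that typical indices cannot take an episode from a gate $y_i$, $i\ge2$, to the edge $c_1$.

Suppose they do. At every $x_j$ with $j<i$, the episode chooses $c_j$, so

$$\mu(e_j)\le\mu(c_j)+2\ell a_j. \tag{14}$$

- If $\Delta_j\le4\ell\gamma$, then (11) and (14) give $w(x_j)\le\mu(c_j)+3\ell a_j\le\mu(c_j)+15\gamma/\ell^3$.
- If $\Delta_j>4\ell\gamma$, then (12) gives $\mu(e_j)\le-\Delta_j/4$, while the two slopes differ by at most $4\Delta_j/\ell^5$. Gaussian tails give $w(x_j)\le\mu(c_j)_++2K^{-2}\le\mu(c_j)_++15\gamma/\ell^3$.

Since $\mu(c_{j+1})\le w(x_j)_++S/n$, induction yields

$$\mu(c_j)\le15\gamma/\ell^2+\Delta_J/\ell\qquad(j\le i). \tag{15}$$

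Passing the gate requires $\Delta_i/2\le\mu(o_i)\le\mu(c_i)+2\ell a_i$. By (13) and (15), this forces $\Delta_i\le\gamma/4$. Then (12) gives $\mu(e_{i-1})\ge\gamma/4$, whereas (14) and (15) give $\mu(e_{i-1})=O(\gamma/\ell)$. This contradiction proves the claim.

The gate $y_1$ also stops playing $c_1$ once $N_{c_1}\ge n\ell^3$. Its mean gap is then at least $\delta/4$, while both noise scales are $O(\delta\ell^{-3/2})$. By induction over episodes, $N_{c_1}\le\max\{\tau_1,n\ell^3\}+1\le n\ell^4$ throughout, so the claim keeps applying.

**Step 5: Regret.** With probability at least $c/\ell^2$, every policy after episode $\tau_1$ reaches $c_1$ from $y_J$ only through an atypical index. Every other outcome pays at most $\Delta_J\le\varepsilon/2$, so the suboptimality at $y_J$ is at least $\varepsilon/4$. An episode starts there with probability at least $1/(3\ell)$. Hence

$$\operatorname{Regret}(K)\ge\frac{cK\varepsilon}{\ell^3}=\frac{cK}{S\ell^{15}}.$$

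The proof used only the marginal laws of the acting indices, so it covers both acting rules. ∎

### C.3 Commitment: Theorem 5.3

Fix a positive multiple $L$ of $1320$ with $11/L\le\omega$. Let $n\to\infty$, with constants allowed to depend on $L$. Set

$$K=n^L,\quad d=H=n^{11},\quad N=Kn^{-L/60},\quad T=\sqrt{2\log n},\quad s=\frac{\sigma n^5}{\sqrt N},\quad \bar s_j=2^{1-3j/2}s .$$

Since $\sigma\le K^{1/4}$, both $s$ and $\lambda/N$ are at most $n^{-100}$.

**The instance.** Take a complete binary tree of depth $L$. Each leaf is a *source*: a terminating path of $n^{10}$ forced zero-reward edges. A node of height $j\ge1$ consists of $n$ successive offers, each with two edges.

- *Wait* pays zero and moves to the next offer, or terminates after the last one.
- *Buy* pays $-T\bar s_j/2$ and leads to the node's *fork* along a forced zero-reward path. The path has at most $n$ edges, counting the buy edge, and aligns the stages.

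The fork is a forced zero-reward edge leading to each child with probability $1/2$. The *root state* chooses between entering the top node for free and terminating with reward $\bar s_L$. Entering is suboptimal by at least $\bar s_L$.

Call the $O(n^2)$ edges described here that lie outside the sources *inner*. The schedule has three phases:

1. Make $N/n^3$ forced starts at each inner edge.
2. Make $N$ starts at each source.
3. Start all remaining episodes, at least $K/2$ of them, at the root.

When the third phase begins, each source has been traversed between $N$ and $(1+O(1/n))N$ times. We analyze the fit while every source count is at most $(1+n^{-1/2})N$, and then show that this condition persists.

**Step 1: Sources and inner edges.** Apply Lemma A.1 with $\epsilon=1/n$ in dimension $2^L$, assigning each transition in a source the indicator of that source. With probability $1-o(1)$, its conclusion holds together with (10), and all empirical fork frequencies are $1/2+o(1)$ throughout the third phase.

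Unroll (9) along a source $a$. Its slope $u_a$ equals $\sigma/(N_a+\lambda)$ times the sum of its stored perturbations, up to an error

$$O\big(n^{15}\lambda/N+n^5\sqrt{\lambda/N}\big)\,s=o(s)$$

from shrinkage and the prior rows. The Gram matrix of the vectors $u_a/s$ is therefore $I+o(1)$. Their fitted means are zero, up to clipping.

The backward induction in Step 2 shows that all fitted values of source and inner edges have $L^2$ norm at most $ns$. Clipping thus changes each of them by at most $e^{-n}s$, which we absorb in the error terms.

An inner edge has $s_e\le sn^{-7/2}$ and $1-\rho_e\le n^{-97}$. Its fit is therefore its reward plus the empirical average of its projected successor values, up to an affine error of norm at most $sn^{-3}$.

**Step 2: Repeated offers.** We show by induction on $j$ that the projected value of entering a node of height $j$ is

$$4^{-j}\sum_{a\text{ below the node}}u_a^\top\xi+o(s)\quad\text{in }L^2. \tag{16}$$

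This holds for sources. If it holds for both children, the fork has mean $o(s)$ and slope $m=2\cdot4^{-j}\sum_au_a+o(s)$, so $\|m\|=(1+o(1))\bar s_j$. Put $g=m^\top\xi/\|m\|$.

First ignore the inner-edge errors before the fork. Buying then has value

$$Y=\|m\|(g-t_1),\qquad t_1=(1/2+o(1))T.$$

Number the offers from the last one backward. The identity

$$\Pi(t-g)_+=\Phi(t)\Big(t+\frac{\Phi'(t)}{\Phi(t)}-g\Big)$$

shows that waiting at offer $i$ has value $Y+\|m\|a_i(t_i-g)$, where

$$a_1=1,\qquad a_{i+1}=a_i\Phi(t_i),\qquad t_{i+1}=t_i+\Phi'(t_i)/\Phi(t_i).$$

Entering the node has the same value with $i=n+1$.

The increments of $t_i$ are at most $e^{-t_i^2/2}$, so $t_{n+1}\le T+2$. Also $n\Phi'(t_{n+1})\le t_{n+1}-t_1$, so $t_{n+1}=(1+o(1))T$. The Mills ratio bounds give

$$1\le\frac{a_{i+1}t_{i+1}}{a_it_i}=\Phi(t_i)+\frac{\Phi'(t_i)}{t_i}\le1+\frac{\Phi'(t_i)}{t_i^3}.$$

Moreover, $\sum_i\Phi'(t_i)/t_i^3\le(T+2)/t_1^3=O(T^{-2})$. Hence $a_{n+1}t_{n+1}=t_1+o(1)$ and $a_{n+1}=1/2+o(1)$. The value of entering is $m^\top\xi/2+o(s)$, which is (16).

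It remains to restore the inner-edge errors. They change each buy value by at most $sn^{-2}$. Since

$$\|\Pi\max\{X,Y\}-\Pi\max\{X',Y'\}\|_2\le\|X-X'\|_2+\|Y-Y'\|_2,$$

they change each wait value, and the value of entering, by $O(s/n)$. This completes the induction.

**Step 3: A committed agent rarely reaches a source.** At offer $i$, the fitted advantage of waiting is $\|m\|a_i(t_i-g)$ plus an affine error of norm $O(s/n)$. Here $a_i\ge1/3$ and $t_i\ge t_1$. Except with probability $e^{-\Omega(n)}$, all these errors are at most $s/\sqrt n$ in absolute value at the episode's index. Buying then requires $g\ge T/3$.

To reach a given source, the episode's single index must therefore satisfy $g_j\ge T/3$ at all $L$ ancestors. By Steps 1 and 2, the correlation of $g_j$ and $g_{j'}$ is $2^{-|j-j'|/2}+o(1)$. Their sum has variance at most $6L$, so

$$\mathbb P\Big(\sum_jg_j\ge LT/3\Big)\le e^{-LT^2/108}=n^{-L/54}.$$

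While our conditions hold, the expected number of third-phase episodes reaching any source is thus at most

$$2^{L+1}Kn^{-L/54}=2^{L+1}Nn^{-L/540}=o(N/\sqrt n).$$

By Markov's inequality, with probability $1-o(1)$ the source counts never exceed $(1+n^{-1/2})N$.

**Step 4: Regret.** By (16), the entering edge at the root has mean $o(s)$ and slope of norm $(1/2+o(1))\bar s_L$. The terminating edge has fitted value $\bar s_L+o(s)$. The agent therefore enters with probability $\Phi(-2)+o(1)$ in each third-phase episode. For a constant $c_L>0$ and all large $n$,

$$\operatorname{Regret}(K)\ge cK\bar s_L\ge c_L\,n^5K^{1/2+1/120}\ge K^{1/2+1/120}.\qquad∎$$
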